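# An Arcsine Law for the Order of $(\gamma,\delta)$-Reduced Models that Certify Stability of Scalar Feedback Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bajaj, Beck and Gupta proposed $(\gamma,\delta)$-reduced order models as a way to transfer a closed-loop guarantee to a full order plant without computing a gap metric. We determine how many states such a guarantee needs, for single-input single-output continuous-time linear systems. Consider stable plants of order $n$ that are stabilized by unity feedback and whose return difference varies in magnitude by a factor of at most $\kappa$. In the worst case, the least order of a model that certifies stability lies between $\theta n-3$ and $\theta n+1$, where
$$\theta=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}.$$
The upper bound keeps the same slope for a fixed number of unstable poles and a biproper minimum-phase controller of fixed order, provided no pole lies on the imaginary axis. It rests on a sharp gain–phase inequality: a stable, biproper, minimum-phase function of order $n$ and gain ratio $\kappa$ has total phase variation at most $2\pi\theta n$. For an individual plant under static feedback, linear matrix inequalities determine the least order to within one state.

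## I. Introduction

A controller for a large plant is usually analyzed on a reduced order model (ROM). The conclusion is then carried over to the full order model (FOM) by an error bound. Most of the literature gives conditions under which this step is valid. Here we ask how small the ROM can be before no valid condition applies to it.

### A. Literature Review

Four lines of work bear on this question.

1. **Similarity-Based Reduction:** The notion of $(\gamma,\delta)$-similarity is due to Pirastehzad, van der Schaft and Besselink [2]. In [1], it is used to build ROMs with an auxiliary driving input, by solving a bilinear matrix inequality. A closed-loop estimate is given in [1, Theorem 5.2], but the order that a guarantee requires is not studied.

2. **Reduction for Feedback:** Frequency-weighted [3], multiplicative [4] and $\nu$-gap [5] error bounds all yield sufficient conditions for closed-loop stability. Other methods treat neglected poles as perturbations [6], or constrain the FOM during the design [7].

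3. **Positive Real Multipliers:** Brockett and Willems [8] built multipliers from the axis crossings of a frequency response. Positive realness also underlies convex conditions for robust and fixed-order design [9], [10]. Merging stable and antistable factors into one polynomial is used to convexify model reduction in [11]. We use all three ideas.

4. **Gain and Phase of Rational Functions:** Anderson and Green [12] bounded the peak phase error of a rational minimum-phase function in terms of its gain error and its degree. Counting and averaging crossings is a standard way to bound the length of a rational curve [13].

### B. Motivation

The driving input makes $\gamma$ and $\delta$ easy to reduce. Consider the ROM $\dot x_2=-x_2+u_2+d_2$ and the plant $\dot x_1=-x_1-2u_1$, with the states as outputs. The choice $d_2=-2u_1-u_2$ makes their forced outputs equal. Hence $\gamma$ and $\delta$ can be as small as desired, provided the weight $\eta$ on $d_2$ is small. Yet unity feedback stabilizes the ROM and destabilizes the plant. The estimate in [1, Theorem 5.2] does not exclude this, because its right-hand side contains norms of ROM signals that need not be finite.

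A stability guarantee must therefore use $\eta$ as well. We allow it to use the ROM and all three constants in any way. Our lower bounds then apply to every guarantee based on these data.

### C. Contributions

All results concern single-input single-output (SISO) loops. The FOM and the given controller have no poles on the imaginary axis.

1. We construct stable plants of order $n$, with sensitivity peak one, for which certifying unity feedback takes more than $\theta n-3$ states.
2. We prove that $\theta n+1$ states always suffice in this setting. The bound extends, with additional terms, to unstable plants and biproper minimum-phase controllers.
3. For the constructed plants, we show that a stable ROM needs more than $\theta n-4$ states to certify disturbance attenuation on a fixed band, whichever linear controller is chosen.
4. We characterize the least order for each static-gain loop, to within one state, by linear matrix inequalities (LMIs).
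5. We find the exact constant in the gain–phase inequality for total phase variation.

We know of no earlier lower bound for this certification problem, and of no earlier statement of the sharp inequality.

Section II states the problem, and Section III reduces it to one about polynomials. Section IV proves the gain–phase inequality, and Section V proves the arcsine law. Sections VI and VII compare it with other tests, and Section VIII concludes.

*Notation:* We write $\|\cdot\|$ for the $\mathcal L_2[0,\infty)$ norm and $\|\cdot\|_\infty$ for the supremum on the imaginary axis. Signals are identified with their Laplace transforms. The set of proper stable real rational functions is $\mathcal{RH}_\infty$. A polynomial is Hurwitz if all its zeros have negative real part. Arguments are taken continuously in the frequency $\omega$, and $\operatorname{Var}$ denotes total variation over $\omega\in\mathbb R$. For $\kappa>1$, set
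$$\alpha(\kappa)=\arcsin\frac{\kappa-1}{\kappa+1}=\arctan\sqrt\kappa-\arctan\frac1{\sqrt\kappa},\qquad \theta=\theta(\kappa)=\frac2\pi\alpha(\kappa).$$

## II. Preliminaries and Problem Statement

### A. Preliminaries

A *plant* $\Sigma$ and a ROM $\Sigma^r$ are real systems
$$\dot x_l=A_lx_l+B_lu_l+E_ld_l,\qquad y_l=C_lx_l,$$
with $l=1$ and $l=2$, respectively, and with scalar $u_l$ and $y_l$. The triple $(A_1,B_1,C_1)$ is minimal. The ROM has $r$ states and any number of driving inputs, and it need not be stable or minimal. We denote the transfer functions from $(u_1,d_1)$ by $(G,H)$, and those from $(u_2,d_2)$ by $(G_2,H_2)$.

The next definition is [1, Definition 3] with $\eta$ recorded. The norm multiplying $\delta-\epsilon$ is squared, as in [1, Definition 2].

**Definition 1.** A *certificate of order $r$* is a tuple $\mathcal C=(\Sigma^r,\gamma,\delta,\eta)$ with $\gamma,\delta,\eta>0$. It *covers* a plant if there are $\epsilon,\mu,M>0$ with the following property. For all $u_1,u_2,d_1\in\mathcal L_2$ and every initial state $x_s=\operatorname{col}(x_1(0),x_2(0))$, some $d_2\in\mathcal L_2$ satisfies
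$$
\begin{aligned}
\|y_1-y_2\|^2+\eta\|d_2\|^2\le{}&\gamma\|u_1-u_2\|^2+(\delta-\epsilon)\left(\|u_1\|^2+\|u_2\|^2\right)\\
&+(\mu-\epsilon)\|d_1\|^2+M|x_s|^2 .
\end{aligned}\tag{1}
$$

A controller is a proper real rational function $K$, connected in negative feedback. Stabilization means internal stabilization.

**Definition 2.** A certificate *certifies* $K$ if $K$ stabilizes every plant that it covers. The *certification order* $r^\star(\Sigma,K)$ is the least order of a certificate that covers $\Sigma$ and certifies $K$.

A theorem that deduces stability from $\mathcal C$ and $K$ alone applies equally to all covered plants. It therefore cannot succeed with fewer than $r^\star$ states.

We now fix the loop under study. Write $G=b/a$ and $K=b_K/a_K$ in lowest terms, with $a$ and $a_K$ monic of degrees $n$ and $k$.

**Assumption 1.** The polynomials $a$ and $a_K$ have no zeros on the imaginary axis, and $\chi=aa_K+bb_K$ is Hurwitz.

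The upper bounds also need the following assumption. It holds for nonzero static gains and for lead–lag compensators, including the controller in the closed-loop experiment of [1].

**Assumption 2.** The polynomial $b_K$ is Hurwitz and has degree $k$.

Factor $a=a_ua_s$ into monic unstable and stable parts, and put
$$n_u=\deg a_u,\qquad m=k+n_u,\qquad F=\chi/a_s,\qquad \psi(\omega)=\arg F(i\omega),\quad\psi(0)=0.$$
Then $F(s)/s^m\to1$ as $s\to\infty$. For a stable plant under unity feedback, $F$ is simply $1+G$.

The *gain ratio* of a function $U$ is $\sup_\omega|U(i\omega)|/\inf_\omega|U(i\omega)|$. The gain ratio of the loop is that of $1+GK$.

### B. Problem Statement

**Problem 1.** Determine $r^\star(\Sigma,K)$ for a given loop, and find its largest value among loops with plant order $n$ and gain ratio at most $\kappa$.

## III. Certificates and Polynomial Multipliers

We first show that a certificate which covers one plant covers a whole disc of plants. The center of the disc has order at most $r$.

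**Lemma 1.** Suppose that $\mathcal C$ covers $\Sigma$. There is $c\in(0,1)$ such that, with $G_0=cG_2$, the certificate covers the disturbance-free plant
$$G_\lambda=G_0+\lambda(G-G_0)$$
for every $\lambda\in\mathcal{RH}_\infty$ with $\|\lambda\|_\infty\le1$.

*Proof.* Decreasing $\epsilon$ if necessary, assume $\delta'=\delta-\epsilon>0$. Let $c=\gamma/(\gamma+\delta')$. The terms of (1) that involve $u_1$ and $u_2$ equal
$$(\gamma+\delta')\left(\|u_2-cu_1\|^2+(1-c^2)\|u_1\|^2\right).\tag{2}$$
Given $u_1$ and $u_2$, put $\tilde u_1=\lambda u_1$ and $\tilde u_2=u_2-cu_1+c\lambda u_1$. This substitution does not increase (2), and
$$G\tilde u_1-G_2\tilde u_2=G_\lambda u_1-G_2u_2 .$$
Thus the driving input that serves $\Sigma$ at $(\tilde u_1,\tilde u_2)$, with $d_1=0$, also serves $G_\lambda$ at $(u_1,u_2)$. This proves (1) for zero initial states. Nonzero initial states are treated in the Appendix. ∎

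At any $\omega>0$, the value $\lambda(i\omega)$ can be any point of the closed unit disc: use a constant or a scaled first-order all-pass function. At $\omega=0$, where all our transfer functions are real, it can be any point of $[-1,1]$.

**Definition 3.** A *multiplier of size $j$* is a real polynomial $\Pi$ of degree $2j-m$ such that
$$\inf_{\omega\in\mathbb R}\frac{\operatorname{Re}\,(F\Pi)(i\omega)}{(1+\omega^2)^j}>0 .\tag{3}$$
We denote by $j^\star$ the least integer $j$ for which one exists.

**Lemma 2.** Suppose that Assumption 1 holds.

(i) Let $\Pi_0$ be a complex polynomial of degree $2j-m$. Suppose that $\operatorname{Re}(F\Pi_0)(i\omega)>0$ whenever $\Pi_0(i\omega)\ne0$, and that $\operatorname{Re}(F\Pi_0)(i\omega)/\omega^{2j}$ has a positive limit as $|\omega|\to\infty$. Then $j^\star\le j$.

(ii) If a multiplier of size $j$ exists, then there are real monic Hurwitz polynomials $\chi_0$ and $q_0$, of degrees $j$ and $j-m$, such that
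$$R=Fq_0/\chi_0\in\mathcal{RH}_\infty,\qquad R(\infty)=1,\qquad \inf_\omega\operatorname{Re}R(i\omega)>0 .$$
Moreover, $\psi(\omega)<(j+1)\pi/2$ for all $\omega\ge0$.

*Proof.* (i) By Lagrange interpolation, choose $\Pi_1$ of degree less than $\deg\Pi_0$ with $F\Pi_1=1$ at each zero of $\Pi_0$ on the axis. If there is no such zero, take $\Pi_1=0$.

Near these zeros, $\operatorname{Re}F\Pi_0\ge0$ and $\operatorname{Re}F\Pi_1\ge1/2$. Away from them, the quotient in (3) is bounded away from zero for $\Pi_0$ and is bounded for $\Pi_1$. Hence $\Pi_0+t\Pi_1$ satisfies (3) for small $t>0$. Since $F$ is real, the polynomial with conjugated coefficients also satisfies (3). The average of the two is a multiplier.

(ii) By (3), $\Pi$ has no zeros on the axis, and the net change of $\arg F\Pi$ along the axis has modulus less than $\pi$. This change equals $\pi(m+n_--n_+)$, where $n_-$ and $n_+$ count the zeros of $\Pi$ in the left and right half-planes. It is therefore zero, which gives $n_+=j$ and $n_-=j-m$.

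Thus $\Pi(s)$ is a real multiple of $\chi_0(-s)q_0(s)$, with $\chi_0$ and $q_0$ as stated. On the axis, $R$ is a constant real multiple of $F\Pi/|\chi_0|^2$. The constant is positive because $R(\infty)=1$. Finally, for $\omega\ge0$,
$$\psi=\arg R+\arg\chi_0-\arg q_0<\pi/2+j\pi/2 .\qquad ∎$$

We can now characterize the certification order of an individual loop.

**Theorem 3.1.** Under Assumption 1, $r^\star\ge j^\star-k$. If Assumption 2 also holds, then $r^\star\le j^\star+1$. The certificate that gives this upper bound has a stable ROM whenever $\Sigma$ is stable.

*Proof.* *Lower bound.* Let a certificate of order $r$ cover $\Sigma$ and certify $K$. Put $a_2=\det(sI-A_2)$.

By observability, $1/a$ is a free response of $\Sigma$. Apply (1) to this response, with zero inputs and $x_2(0)=0$. We obtain $1/a=e+H_2d_2$ with $e,d_2\in\mathcal L_2$. Hence $a_2/a$ is analytic in the open right half-plane, so $a_u$ divides $a_2$.

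Take $G_0=b_2/a_2$ from Lemma 1, and fix $\omega$ with $a_2(i\omega)\neq0$. Since $K$ stabilizes each $G_\lambda$, the function $a_K+b_KG_\lambda$ cannot vanish at $i\omega$. Varying $\lambda(i\omega)$ gives
$$|b_K(G-G_0)|<|a_K+b_KG_0|\quad\text{at }i\omega .$$
With $\chi_2=a_2a_K+b_2b_K$, it follows that
$$\frac{a_K+b_KG}{a_K+b_KG_0}=\frac{F\,a_2}{a_u\chi_2}$$
has positive real part at $i\omega$. This function also tends to one at infinity. Therefore $\Pi_0(s)=(a_2/a_u)(s)\,\chi_2(-s)$ satisfies Lemma 2(i) with $j=r+k$.

*Construction.* Apply Lemma 2(ii) with $j=j^\star$. Choose $\beta>0$ such that $\|\beta R-1\|_\infty<1$. Since $s(R-1)\in\mathcal{RH}_\infty$, we can then choose $\tau>0$ such that
$$\Delta=\tau s(R-1)+\beta R-1$$
satisfies $\|\Delta\|_\infty<1$. Define
$$H_2=\frac{\chi_0}{a_uq_0b_K(\tau s+\beta)},\qquad G_2=(\tau s+1)H_2-\frac1K .\tag{4}$$
Both functions are strictly proper and share the displayed denominator, whose degree is $j+1$. Realize them in observer form with that denominator. This ROM is stable if $a_u=1$. From $G+1/K=R(\tau s+\beta)H_2$ we get
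$$G-G_2=\Delta H_2 .$$

*The ROM covers $\Sigma$.* The function $H_2$ has relative degree one and a Hurwitz numerator, and its denominator contains $a_u$. Hence $G_2/H_2$ and $H/H_2$ are proper and stable. The same is true of $\xi/H_2$, where $\xi$ is the free response of $\Sigma$ minus that of the ROM. Let $\xi_0=\lim_{s\to\infty}s\xi(s)$ and choose
$$d_2=\Delta u_1+\frac{G_2}{H_2}(u_1-u_2)+\frac H{H_2}d_1+\frac{\xi-\xi_0/(s+1)}{H_2}.$$
The last term is stable, strictly proper and linear in $x_s$. With this choice, $y_1-y_2=\xi_0/(s+1)$.

Fix $\|\Delta\|_\infty<\rho_1<\rho<1$, and write $u_1=\frac12(u_1+u_2)+\frac12(u_1-u_2)$. Young's inequality gives a constant $M_1>0$ with
$$\|d_2\|^2\le\tfrac12\rho_1^2\left(\|u_1\|^2+\|u_2\|^2\right)+M_1\left(\|u_1-u_2\|^2+\|d_1\|^2+|x_s|^2\right).$$
Thus, for every $\eta>0$, the certificate with $\gamma=M_1\eta$ and $\delta=\rho^2\eta/2$ covers $\Sigma$.

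*The certificate certifies $K$.* By (4),
$$T=\frac1{G_2+1/K}=\frac1{(\tau s+1)H_2}\in\mathcal{RH}_\infty .$$
Choose $\eta$ so small that $\rho_2=\rho\,(1+\eta\|T\|_\infty^2)^{1/2}<1$. Let $G'$ be any covered plant. Taking $u_1=u_2=u$, $d_1=0$ and $x_s=0$ in (1) gives
$$(G'-G_2)u=e+H_2d_2,\qquad \|e\|^2+\eta\|d_2\|^2\le\rho^2\eta\|u\|^2 .$$
For $Z=T(G'-G_2)$ we have $Zu=Te+d_2/(\tau s+1)$. The Cauchy–Schwarz inequality yields $\|Zu\|\le\rho_2\|u\|$. So $Z$ is stable with $\|Z\|_\infty\le\rho_2$, and
$$\frac K{1+G'K}=\frac T{1+Z}\in\mathcal{RH}_\infty .$$
Since $1/K\in\mathcal{RH}_\infty$, the functions $S'=1/(1+G'K)$ and $G'S'=(1-S')/K$ are stable too. Hence $K$ stabilizes $G'$. ∎

**Remark 1.** After scaling $\Pi$, condition (3) says that the polynomial
$$\operatorname{Re}\big[\chi(i\omega)a_s(-i\omega)\Pi(i\omega)\big]-(1+\omega^2)^{j+n-n_u}$$
is nonnegative on $\mathbb R$. This is a sum-of-squares condition, and hence an LMI in the coefficients of $\Pi$. For a nonzero static gain, a search over $j$ followed by (4) gives a certifying model with at most one state more than the minimum. No bilinear inequality is needed.

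## IV. A Sharp Gain–Phase Inequality

The lead compensator $(\kappa s+1)/(s+1)$ has gain ratio $\kappa$ and peak phase $\alpha(\kappa)$. Its total phase variation is $4\alpha(\kappa)$. We show that higher order cannot increase the variation per state.

**Theorem 4.1.** Let $U=p/q$, where $p$ and $q$ are Hurwitz polynomials of degree $N$. If the gain ratio of $U$ is at most $\kappa$, then
$$\operatorname{Var}\,\arg U(i\omega)\le4N\alpha(\kappa).\tag{5}$$
If also $U$ is real and $U(0)>0$, then $|\arg U(i\omega)|\le N\alpha(\kappa)$ for all $\omega$.

*Proof.* Assume $N\ge1$, and scale $U$ so that $1\le|U|\le\kappa$ on the axis. Let $P(\omega)=|p(i\omega)|^2$ and $Q(\omega)=|q(i\omega)|^2$. For $\operatorname{Re}w>0$, consider the polynomial
$$D_w=(\kappa^2Q-P)+w^2(P-Q).$$
The two bracketed polynomials are nonnegative on $\mathbb R$ and have a positive sum. The same holds for their coefficients of $\omega^{2N}$. Since $w^2\notin(-\infty,0]$, the polynomial $D_w$ has degree exactly $2N$ and no real zeros. Also,
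$$D_1=(\kappa^2-1)Q,\qquad D_\kappa=(\kappa^2-1)P .$$

Counting zeros with multiplicity, define
$$\sigma_w(\omega)=\sum_{D_w(z)=0}\frac{|\operatorname{Im}z|}{|\omega-z|^2}
=\operatorname{Im}\Bigg[\sum_{\operatorname{Im}z>0}\frac1{\omega-z}-\sum_{\operatorname{Im}z<0}\frac1{\omega-z}\Bigg].$$
This function is positive, and its integral over $\mathbb R$ is $2N\pi$.

As $w$ varies, no zero crosses the real line or escapes to infinity. By the residue theorem, each of the two sums in brackets is therefore holomorphic in $w$. So $\sigma_w(\omega)$ is harmonic in $w$. It is also $O(1/(1+\omega^2))$, locally uniformly in $w$.

Let $\phi(\omega)=\arg U(i\omega)$. A zero $s_0$ of $p$ contributes $|\operatorname{Re}s_0|/|i\omega-s_0|^2$ to $\phi'$, and twice that amount to $\sigma_\kappa$. The zeros of $q$ are treated in the same way. Thus
$$\phi'=\tfrac12(\sigma_\kappa-\sigma_1),\qquad\int_{\mathbb R}\phi'\,d\omega=0 .$$
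Put $\mathcal E=\{\omega:\phi'(\omega)>0\}$ and $h(w)=\frac1{2N}\int_{\mathcal E}\sigma_w\,d\omega$. Then $h$ is harmonic in the right half-plane, $0\le h\le\pi$, and
$$\operatorname{Var}\phi=2\int_{\mathcal E}\phi'\,d\omega=2N\big(h(\kappa)-h(1)\big).$$

The function $h$ is the Poisson integral of boundary values in $[0,\pi]$. The Poisson kernel at $\kappa$ exceeds that at $1$ exactly at the boundary points $iv$ with $|v|>\sqrt\kappa$. Therefore
$$h(\kappa)-h(1)\le\int_{|v|>\sqrt\kappa}\left(\frac\kappa{\kappa^2+v^2}-\frac1{1+v^2}\right)dv=2\alpha(\kappa).$$
This proves (5). In the real case, $\phi$ is odd and vanishes at $0$ and $\pm\infty$, so $\operatorname{Var}\phi\ge4\sup|\phi|$. ∎

**Remark 2.** Equality holds in (5) for every $N$. Take $U=(\kappa+1)+(\kappa-1)\big(\frac{1-s}{1+s}\big)^N$. Its frequency response runs $N$ times around a circle that subtends the angle $2\alpha(\kappa)$ at the origin.

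## V. Worst-Case Order of a Certificate

### A. Upper Bound

**Theorem 5.1.** Suppose that Assumptions 1 and 2 hold and that the loop has gain ratio at most $\kappa$. Then
$$r^\star\le\theta(\kappa)\,(n+k)+k+n_u+1 .$$

*Proof.* Let $\hat a$ be the monic Hurwitz polynomial of degree $m$ with $|\hat a|=|a_ua_K|$ on the axis. The function $\chi/(a_s\hat a)$ has the same modulus there as $1+GK$. Theorem 4.1 gives
$$\operatorname{Var}\psi\le4(n+k)\alpha(\kappa)+m\pi .\tag{6}$$

For $t\in[0,\pi)$, let $J(t)$ be the number of real zeros of $\operatorname{Re}\,e^{-it}F(i\omega)$. These are the solutions of $\psi(\omega)\equiv t+\pi/2$ modulo $\pi$. Since $\psi'$ is rational, $\psi$ is piecewise monotone, and $\int_0^\pi J(t)\,dt=\operatorname{Var}\psi$.

For all but finitely many $t$, the zeros are simple and $\cos(m\pi/2-t)\neq0$. Choose such a $t$ with $J=J(t)\le\operatorname{Var}\psi/\pi$, and call the zeros $\omega_1,\dots,\omega_J$. Define $\Pi_0$ by
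$$\Pi_0(i\omega)=\pm e^{-it}\prod_{l=1}^J(\omega-\omega_l).$$
The function $\operatorname{Re}(F\Pi_0)(i\omega)$ never changes sign and vanishes only at the $\omega_l$. Choose the sign that makes it nonnegative. At infinity it is asymptotic to a nonzero multiple of $\omega^{m+J}$, so $m+J$ is even.

Lemma 2(i) and (6) now give
$$j^\star\le\frac{m+J}2\le m+\theta(\kappa)\,(n+k).$$
Theorem 3.1 completes the proof. ∎

### B. Lower Bound

The function in Remark 2 is easy to certify, because its phase oscillates within $(-\pi/2,\pi/2)$. For a lower bound, the phase contributions of the states must accumulate while their gain contributions do not. We achieve this by nesting resonances of very different widths around one frequency.

**Lemma 3.** Let $\kappa>1$, $0\le n_u<n$ and $\varepsilon>0$. There is a plant of order $n$ with $n_u$ unstable poles that satisfies Assumption 1 with $K=1$, and for which
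$$1<|1+G(i\omega)|<\kappa\quad\text{for all }\omega\in\mathbb R,\tag{7}$$
$$\psi(1)>n_u\pi/2+(n-n_u-2)\,\alpha(\kappa)-\varepsilon .\tag{8}$$
If $n_u=0$, we can also arrange that $|\psi(2)|<\varepsilon$ and $|1+G(2i)-\sqrt\kappa|<\varepsilon$.

*Proof.* Write $n-n_u=2N+g$ with $g\in\{1,2\}$. Take $1<\kappa'<\kappa$, put $\alpha'=\alpha(\kappa')$, and let
$$B(s)=\frac{s+e^{i\alpha'}}{s+e^{-i\alpha'}},\qquad |B(iv)|^2=\frac{v^2+2v\sin\alpha'+1}{v^2-2v\sin\alpha'+1}.$$
Then $|\log|B(iv)||\le\frac12\log\kappa'$, and $\log|B(iv)|=O(\min\{|v|,1/|v|\})$. The phase of $B(iv)$ equals $2\alpha'$ at $v=0$ and tends to zero as $v\to\pm\infty$.

For $\Lambda>1$, define
$$V(s)=\prod_{l=1}^N\frac{B(\Lambda^l(s-i))}{B(\Lambda^l(s+i))}.$$
This function is real and has degree $2N$. Its poles and zeros lie in the open left half-plane, and $V(\infty)=1$.

At each $\omega$, at most one of the $2N$ numbers $\Lambda^l|\omega\mp1|$ lies in $[\Lambda^{-1/2},\Lambda^{1/2})$. Hence, as $\Lambda\to\infty$,
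$$\sup_\omega|\log|V(i\omega)||\le\tfrac12\log\kappa'+o(1),\qquad \arg V(i)\to2N\alpha' .$$
Also $V(2i)\to1$ and $\arg V(2i)\to0$. Take $\Lambda$ so large that the supremum is less than $\frac12\log\kappa$.

For $\Omega>\zeta>0$, define the plant by
$$1+G(s)=V(s)\,W(s)\left(\frac{s+\zeta}{s-\zeta}\right)^{n_u},\qquad W(s)=\left(\frac{s+\kappa^{1/(2g)}\Omega}{s+\Omega}\right)^g .$$
There are no cancellations, so $G$ is strictly proper of order $n$. The numerator of $1+G$ is Hurwitz, and $F=VW(s+\zeta)^{n_u}$.

On the axis, $|1+G|=|VW|$ and $|W|\le\sqrt\kappa$. This gives the upper bound in (7).

For the lower bound, $|V(i\omega)|^2$ is an even rational function that tends to one. So $\log|V|\ge-M_2/\omega^2$ for some $M_2$ and all large $|\omega|$. On the other hand, $\log|W|\ge c_2\min\{1,\Omega^2/\omega^2\}$, where $c_2>0$ does not depend on $\Omega$. Thus, for all large $\Omega$, we have $|VW|>1$ outside a fixed bounded interval. On that interval, $W\to\sqrt\kappa$ uniformly as $\Omega\to\infty$, so $|VW|>1$ there as well.

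Finally, $2N\ge n-n_u-2$. The remaining claims follow by taking, in this order, $\kappa'$ close to $\kappa$, $\Lambda$ large, $\Omega$ large and $\zeta$ small. ∎

We now state the main result.

**Theorem 5.2 (Arcsine law).** Let $\kappa>1$ and $0\le n_u<n$. Consider the plants of order $n$ with $n_u$ unstable poles that satisfy Assumption 1 with $K=1$ and have loop gain ratio at most $\kappa$. The largest certification order $r_{\max}$ among them satisfies
$$n_u+\theta\,(n-n_u)-3<r_{\max}\le n_u+\theta n+1 .$$
In particular, for stable plants,
$$\theta n-3<r_{\max}\le\theta n+1 .$$
The lower bound is witnessed by a plant with $\|1/(1+G)\|_\infty=1$.

*Proof.* The upper bound is Theorem 5.1 with $k=0$. For the plant of Lemma 3, Theorem 3.1, Lemma 2(ii) and (8) give
$$r^\star\ge j^\star>\frac2\pi\psi(1)-1>n_u+\theta\,(n-n_u)-2\theta-1-\frac{2\varepsilon}\pi .$$
Since $\theta<1$, the lower bound follows for small $\varepsilon$. The last claim follows from (7) and $G(\infty)=0$. ∎

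### C. Redesigning the Controller

For a stable plant, the zero controller avoids Theorem 5.2, but it attenuates nothing. By (7), unity feedback attenuates output disturbances at every frequency. We next show that no controller can be certified to do so, even on a fixed band, with substantially fewer states.

**Theorem 5.3.** Take the plant of Lemma 3 with $n_u=0$ and $\varepsilon$ sufficiently small. Suppose that it is covered by a certificate with a stable ROM of order $r$. Suppose also that some controller $K'$, of any order, stabilizes every covered plant $G'$ and satisfies
$$|1+K'(i\omega)G'(i\omega)|>1\qquad(0\le\omega\le2)$$
for each of them. Then $r>\theta n-4$.

*Proof.* No covered plant vanishes on the band. Indeed, at such a zero, internal stability would rule out a pole of $K'$, and the return difference would equal one. Lemma 1 therefore gives $|G-G_0|<|G_0|$ on the band. So $G_0$ has no zeros there, and its phase is within $\pi/2$ of that of $G$.

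By (7), $G/(1+G)$ has positive real part. Hence the phase of $G$ is within $\pi/2$ of $\psi$. All three phases vanish at $\omega=0$. By the last claim of Lemma 3, $\arg G(2i)=o(1)$ as $\varepsilon\to0$. It follows that
$$\arg G_0(i)>\psi(1)-\pi,\qquad \arg G_0(2i)<\pi/2+o(1).$$
The variation of $\arg G_0$ over $[0,2]$ is thus at least $2\psi(1)-5\pi/2-o(1)$.

The real function $G_0$ has at most $2r-1$ finite poles and zeros, so this variation is at most $(2r-1)\pi/2$. By (8), $r\ge\theta\,(n-2)-2-o(1)$. This exceeds $\theta n-4$ for small $\varepsilon$. ∎

## VI. Comparison with Existing Approaches

A ROM obtained by balanced truncation is commonly validated by the small-gain theorem with an unweighted error bound. Theorem 4.1 shows that this test needs a strictly larger fraction of the states, however the ROM is chosen.

**Theorem 6.1.** Take the plant of Lemma 3 with $n_u=0$ and $\varepsilon$ sufficiently small. Let $G_r\in\mathcal{RH}_\infty$ have order $r$, and suppose that $1/(1+G_r)\in\mathcal{RH}_\infty$ and
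$$\|G-G_r\|_\infty\,\|1/(1+G_r)\|_\infty<1 .$$
Then
$$r>\frac{\alpha(\kappa)}{\alpha(2\kappa+1)}\,n-5 .$$

*Proof.* Let $U_r=1+G_r$ and $\ell=\inf_\omega|U_r(i\omega)|$, so that $\|G-G_r\|_\infty<\ell$. By (7), $\ell>1/2$ and $\|U_r\|_\infty<\kappa+\ell$. The gain ratio of $U_r$ is therefore less than $2\kappa+1$.

The phase of $U_r$ is within $\pi/2$ of $\psi$. Theorem 4.1 and (8) give
$$r\,\alpha(2\kappa+1)>(n-2)\,\alpha(\kappa)-\pi/2-\varepsilon .$$
The claim follows because $\alpha(2\kappa+1)>\max\{\alpha(\kappa),\pi/6\}$. ∎

As $\kappa\to1$, the ratio of this slope to $\theta(\kappa)$ tends to three.

**Remark 3.** The comparison with the $\nu$-gap goes the other way. A controller stabilizes $G$ if the $\nu$-gap between $G$ and a model is less than the stability margin of that model with the controller [5]. The constant model $1$ has margin one under $K=1$. For the plants of Lemma 3, the winding number condition in the $\nu$-gap is the Nyquist criterion, which holds. By (7), $1+|G|^2\le5|1+G|^2$, so
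$$\delta_\nu(G,1)^2=\sup_\omega\left(1-\frac{|1+G|^2}{2(1+|G|^2)}\right)\le\frac9{10}.$$
A model with no states thus certifies these loops in the $\nu$-gap. Avoiding the gap metric can cost a fixed fraction of the full order.

## VII. Numerical Values

The table evaluates the two slopes from their closed forms.

| Gain ratio $\kappa$ | 2 | 3 | 10 | 100 |
|---|---|---|---|---|
| $(\gamma,\delta)$-certificate: exact slope $\theta(\kappa)$ | 0.216 | 0.333 | 0.610 | 0.873 |
| Unweighted small-gain test: lower bound on the slope | 0.466 | 0.617 | 0.840 | 0.959 |

For example, consider stable plants of order 300 that are stabilized by unity feedback with gain ratio at most 3. Each has a certificate of order at most 101, and some have none of order below 98.

## VIII. Discussion, Conclusion and Future Works

For stable SISO plants under unity feedback, we have determined the worst-case order of a $(\gamma,\delta)$-ROM that certifies stability, to within four states. A better solver or a sharper closed-loop estimate cannot lower the slope $\theta(\kappa)$. Below that order, any certificate that covers our example also covers a plant that the controller fails to stabilize.

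The upper bound concerns stability. Its certificate bounds the closed-loop gains uniformly over the covered plants, but we have not estimated that bound in terms of $n$ and $\kappa$, and it may be large. Prescribing a gain can only increase the required order.

Three questions remain open. For unstable plants, our bounds differ by $\theta n_u+4$. The upper bound does not cover controllers that are strictly proper or nonminimum-phase. Finally, the lower bound limits any multivariable theory that includes the scalar case, but we do not know the exact multivariable slope.

## Appendix: Initial Conditions in Lemma 1

The free responses of a single-output system are exactly the strictly proper functions whose denominator divides the characteristic polynomial of its observable part. Since $\lambda$ is stable, every pole of $G_\lambda$ in the closed right half-plane is a pole of $G$ or of $G_2$ of at least the same order.

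By partial fractions, each free response of a minimal realization of $G_\lambda$ can therefore be written as $\xi_1-\xi_2+\xi_3$. Here $\xi_1$ and $\xi_2$ are free responses of $\Sigma$ and $\Sigma^r$, and $\xi_3\in\mathcal L_2$. Making these choices on a basis, we may take $\xi_3$ and the initial states that produce $\xi_1$ and $\xi_2$ to depend linearly on $x_s$.

Apply (1) to $\Sigma$ with inputs $(\tilde u_1,\tilde u_2)$ and $d_1=0$. Start $\Sigma$ from the state that produces $\xi_1$, and add the state that produces $\xi_2$ to the initial state of the ROM. If $e$ is the resulting output error, then the output error for $G_\lambda$ is $e+\xi_3$. For every $t>0$,
$$\|e+\xi_3\|^2+\eta\|d_2\|^2\le(1+t)\left(\|e\|^2+\eta\|d_2\|^2\right)+(1+1/t)\|\xi_3\|^2 .$$
The right-hand side is at most $1+t$ times (2), plus a constant times $|x_s|^2$. Choosing $t$ with $t(2\gamma+\delta)\le\epsilon/2$ gives (1) for $G_\lambda$, with $\epsilon/2$ in place of $\epsilon$ and any $\mu\ge\epsilon$. ∎
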